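# The Statistical Value of Joint Non-Crossing Quantile Regression for Survival Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-crossing models for survival data fit many conditional quantiles at once and are reported to outperform level-by-level fits, but their risk bounds do not improve with the number of levels. We determine what the additional levels are worth. Suppose that $K$ equally spaced conditional quantiles lie in a function class of dimension $d$, and judge an estimated median by the mean squared error of its conditional coverage. Up to logarithms, the minimax risk from $N$ observations is $d/N+K^{-1}\sqrt{d/N}$ when censoring is absent or has a known law. It is $d/N+K^{-2}$ when the censoring law is unknown and may depend on the covariates. About $\sqrt{N/d}$ levels are therefore necessary and sufficient for the rate $d/N$. Our main tool is an oracle inequality, uniform in time, for a new non-crossing estimator. It holds for arbitrary function classes and requires no model, density or positivity condition for the censoring. We also prove that minimizing the check loss, jointly or separately, can miss the entire gain.

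## 1. Introduction

A survival forecast is useful to a patient when its probabilities are correct for that patient. Conditional quantiles (Koenker and Bassett, 1978) express such a forecast as a list of times, each with a stated probability that the event has occurred by then. For right-censored data, Portnoy (2003) and Peng and Huang (2008) showed how to estimate these times when all quantiles are linear in the covariates.

Neural methods remove the linearity. DeepQuantreg (Jia and Jeong, 2022) fits one network per level, and CQRNN (Pearce et al., 2022) fits a grid of levels. The Censored Non-crossing Quantile (CNQ) framework of Huang et al. (2026) fits $K$ ordered curves through one weighted check loss. Its authors find that it outperforms DeepQuantreg on six cohorts, and they attribute the improvement to joint estimation.

Existing theory does not explain such an improvement. Huang et al. derive their rates for fixed $K$, and the bound of Shen et al. (2025, Corollary 1) for uncensored non-crossing networks grows like $K^2$. Crossing itself can be removed afterwards by sorting (Chernozhukov, Fernández-Val and Galichon, 2010). This leaves open whether modelling other levels improves the rate at which a given quantile can be learned.

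We show that it does, and we find the rate. For quantiles in a class of dimension $d$, the minimax mean squared error of the conditional coverage of the median is as follows, up to logarithms.

| Censoring law | One level | $K$ levels | $K\ge\sqrt{N/d}$ levels |
|---|---|---|---|
| Known, or no censoring | $\sqrt{d/N}$ | $d/N+K^{-1}\sqrt{d/N}$ | $d/N$ |
| Unknown, covariate-dependent | $1$ | $d/N+K^{-2}$ | $d/N$ |

We make three contributions. First, we construct a non-crossing estimator from comparisons of observed and expected event counts, and we bound its error uniformly over each patient's follow-up under arbitrary conditionally independent censoring. It fits $K$ curves at the statistical cost of one. Second, we prove the upper and lower bounds in the table. Third, we show that the check loss can remain at the one-level rate $N^{-1/2}$ for every $K$, even in a correctly specified linear model with two covariates.

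## 2. Setting and Motivation

### 2.1. Data and Function Classes

Let $T\in(0,\infty)$ be the event time, $C\in(0,\infty]$ the censoring time and $X$ the covariate. We observe $N\ge2$ independent copies of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=\mathbb I\{T\le C\}$. Write $F(t\mid x)$ for the conditional distribution function of $T$, and put
$$\Lambda=-\log(1-F),\qquad Q(\tau\mid x)=\inf\{t:F(t\mid x)\ge\tau\},\qquad G(t^-\mid x)=\mathbb P(C\ge t\mid X=x).$$

Each quantile curve is modelled by a class $\mathcal F$ of positive functions. We say that $\mathcal F$ has *dimension at most* $d\ge1$ if each of the three collections
$$\{(x,t):t\le f(x)\},\qquad\{(x,t):t<f(x)\},\qquad\{x:f(x)\le g(x)\},\qquad f,g\in\mathcal F,$$
has VC dimension at most $d$. Sets of the third kind are called *comparisons*. A linear or log-linear model with $b$ coefficients has dimension at most $b+1$. A finite class with at least two members has dimension at most $2\log_2|\mathcal F|$. We adopt the usual measurability conventions for VC classes.

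### 2.2. Motivation: Why Model Many Levels?

A predicted median $f$ is calibrated for a patient with covariate $x$ if $F(f(x)\mid x)=1/2$. We therefore use the *calibration risk*
$$R(f)=\mathbb E\big\{F(f(X)\mid X)-\tfrac12\big\}^2,$$
where the expectation is over a new subject. This risk does not depend on the time scale, and it is meaningful without bounds on the conditional density. We ask three questions.

**(Q1)** Can a flexible non-crossing model be calibrated patient by patient without modelling the censoring?

**(Q2)** How does the best attainable risk depend on the number of modelled levels?

**(Q3)** Does the joint check loss attain that risk?

## 3. Methodology

### 3.1. Existing Work

DeepQuantreg and CNQ minimize the check loss $\rho_\tau(a)=a\{\tau-\mathbb I(a<0)\}$ with marginal Kaplan–Meier weights. The analysis of Huang et al. requires censoring that is independent of the covariates, with positivity over the whole support of $T$. Covariate-dependent censoring can be handled by local smoothing (Dabrowska, 1989; Wang and Wang, 2009), or by scores that involve the conditional censoring law (Jonkers et al., 2026).

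The closest precursor of our approach is Peng and Huang (2008), who use martingale estimating equations across a grid of levels and need no censoring model. Their theory, and the non-asymptotic theory of He et al. (2022), concern linear quantiles under density and eigenvalue conditions. The dependence of their error on the grid is an upper bound for a particular algorithm.

Our estimator combines several known ideas. Sums of martingale residuals are a standard model check (Lin, Wei and Ying, 1993). Testing on sets generated by pairs of candidates goes back to Yatracos (1985), and testing at all scales is used by Dümbgen and Spokoiny (2001). Calibration on many subgroups is studied as multicalibration (Hébert-Johnson et al., 2018; Jung et al., 2023).

**What is new relative to these methods.** We prove that a non-crossing forecast that passes such checks is accurate, uniformly in time and at the rate $d/N$, whatever the censoring law. The key step is a maximal inequality for a process stopped at an arbitrary hidden time (Lemma A.3). We also show that the cost of a finite grid is unavoidable for every estimator.

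### 3.2. The Box-Calibrated Non-Crossing Estimator

Fix levels $0=\tau_0<\tau_1<\cdots<\tau_K<1$, and put $u_k=-\log(1-\tau_k)$ and $H=u_K$. A forecast $f=(f_1,\dots,f_K)\in\mathcal F^K$ is *non-crossing* if $f_1(x)<\cdots<f_K(x)$ for all $x$. We set $f_0=0$. The cumulative hazard of the forecast is
$$\Lambda_f(t\mid x)=\sum_{k=1}^K(u_k-u_{k-1})\,\mathbb I\{f_k(x)\le t\}.$$

Let $L=\lceil\log_2\{(1+H)N\}\rceil$. A *box* consists of a covariate set $A$, an entry curve $g\in\mathcal F\cup\{0\}$ and two exit curves $g',g''\in\mathcal F$. The set $A$ must be given by a Boolean formula with at most $2L+1$ leaves, each of which is a comparison. A subject with $X\in A$ is followed from time $g(X)$ until
$$U=Y\wedge g'(X)\wedge g''(X)\wedge f_K(X).$$
The fraction at risk, the observed events and the expected events in the box are
$$\begin{aligned}
\mathsf R&=\mathbb P\{X\in A,\ g(X)<U\},\\
\mathsf O&=\mathbb P\{X\in A,\ g(X)<U=Y,\ \delta=1\},\\
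\mathsf E&=\sum_{k=1}^K(u_k-u_{k-1})\,\mathbb P\{X\in A,\ g(X)<f_k(X)\le U\}.
\end{aligned}$$
A subscript $N$ denotes their empirical versions.

Put $\varepsilon^2=c_0dL^2/N$ and $c_H=2\sqrt{H+6}$, where $c_0$ is a universal constant fixed in Appendix B. The *discrepancy* $a_N(f)$ is the smallest $a\ge0$ such that every box satisfies
$$\sqrt{\mathsf O_N}\le\sqrt{\mathsf E_N+a\mathsf R_N}+c_H\varepsilon,\qquad \sqrt{\mathsf E_N}\le\sqrt{\mathsf O_N+a\mathsf R_N}+c_H\varepsilon.\tag{1}$$
The estimator $\widehat f$ is any non-crossing forecast whose discrepancy is within $1/N$ of the infimum over non-crossing forecasts. It uses no censoring weights.

## 4. Theoretical Guarantees

We use two assumptions.

- **(A1)** $T\perp C\mid X$, and $F(\cdot\mid x)$ is continuous for every $x$.
- **(A2)** $\mathbb P\{C\ge Q(0.9\mid X)\mid X\}\ge1/2$.

The first theorem needs only (A1). Assumption (A2) ensures that follow-up extends past the median, and its numerical values are chosen for convenience. The notation $\lesssim$ hides a constant factor.

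**Theorem 4.1 (Oracle inequality under arbitrary censoring).** *Assume (A1). Let $\mathcal F$ have dimension at most $d$, and let $\tau_K\le\bar\tau<1$. Suppose that for some $h\in(0,1]$ and some non-crossing $q\in\mathcal F^K$,*
$$u_k-u_{k-1}\le h,\qquad|\Lambda(q_k(x)\mid x)-u_k|\le h\qquad\text{for all }k,x.\tag{2}$$
*Then, with probability at least $1-1/N$,*
$$\mathbb E\Big[\sup_{t\le Y}\big|\Lambda_{\widehat f}(t\mid X)-\Lambda(t\mid X)\wedge H\big|^2\Big]\lesssim\frac{d\log^8N}{N}+h^2\log^5\frac2h.\tag{3}$$
*The expectation is over a new subject, and the constant depends only on $\bar\tau$.*

The supremum in (3) is inside the expectation, so each patient is charged for the worst time in their own follow-up. The bound does not grow with $K$, and the estimator does not need to know $h$. The result is a regression counterpart of the Kaplan–Meier inequality of Bitouzé, Laurent and Massart (1999).

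For the next two theorems, let $K$ be odd and let $\tau_k=k/(K+1)$. Let $\mathcal P_K(\mathcal F)$ be the set of laws that satisfy (A1)–(A2) and for which there are $q_1,\dots,q_K\in\mathcal F$ with $F(q_k(x)\mid x)=\tau_k$ for all $k,x$. Define
$$\mathcal R_{\rm unknown}=\sup_{\mathcal F}\ \inf_{\widehat q}\ \sup_{\mathcal P_K(\mathcal F)}\mathbb E R(\widehat q).$$
The first supremum is over classes of dimension at most $d$, and the infimum is over all estimators of the median. Define $\mathcal R_{\rm known}$ in the same way for estimators that are also given $G$.

**Theorem 4.2 (Minimax value of $K$ levels).** *For $2\le d\le N$ and every odd $K$, with universal constants,*
$$\frac dN+\frac1K\sqrt{\frac dN}\ \lesssim\ \mathcal R_{\rm known}\ \lesssim\ \frac{d\log^2N}{N}+\frac1K\sqrt{\frac{d\log N}{N}},\tag{4}$$
$$\frac dN+\frac1{K^2}\ \lesssim\ \mathcal R_{\rm unknown}\ \lesssim\ \frac{d\log^8N}{N}+\frac{\log^5(2K)}{K^2}.\tag{5}$$
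*The lower bound in (4) holds without censoring. The lower bound in (5) holds with conditional densities between $1/2$ and $3/2$ on $(0,1]$. The upper bound in (5) also holds for the simultaneous risk*
$$\mathbb E\max_{k:\,\tau_k\le3/4}\{F(\widehat f_k(X)\mid X)-\tau_k\}^2 .$$

Without censoring, calibration risk $\eta$ thus takes about $d/\eta^2$ observations under a one-level model and about $d/\eta$ under a fine grid. With unknown censoring, no fixed number of levels permits uniformly consistent estimation. Once $K\ge\sqrt{N/d}$, knowledge of the censoring law is worth at most a logarithmic factor.

**Theorem 4.3 (The check loss misses the gain).** *There are universal constants $c,N_0>0$ with the following property. For every $N\ge N_0$ and every odd $K$, there is an uncensored law with $X\in\mathbb R^2$, all of whose log-time quantiles are linear in $X$, under which the fitted median has expected calibration risk at least $c/\sqrt N$ for each of these linear fits:*

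1. *minimizing the check loss separately at each level;*
2. *doing so and then sorting the fitted values;*
3. *minimizing the summed check loss subject to $f_1\le\cdots\le f_K$ on the support of $X$.*

For the same law and $K\ge\sqrt N$, our estimator has risk $O(N^{-1}\log^8N)$. The example is an extreme form of the inefficiency of unweighted quantile regression under heteroscedasticity (Koenker, 2005, Section 5.3).

**Corollary 4.4 (Neural sieves).** *Assume (A1), $X\in[0,1]^p$ and a bounded conditional density of $\log T$. Suppose that the log-time quantiles at the levels $k/(K+1)\le0.9$ lie in a fixed $C^\beta$ ball. For $N$ and $K$ larger than a constant, a suitable finite class and subgrid make the left side of (3) of order at most*
$$N^{-2\beta/(2\beta+p)}\log^9N+K^{-2}\log^5(2K).$$
*The class may be the single-output Kolmogorov–Arnold sieve of Huang et al. (2026) with rounded coefficients, or their Transformer sieve when $\beta<(p+3)/2$.*

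Up to logarithms, the first term is the optimal rate for uncensored regression (Stone, 1982). Conditions on the censoring beyond (A1) are not needed.

**Remark 4.5 (Sorting cannot replace the constraint).** Let $K=2m+1$, $h=1/K$ and $u_k=kh$. Let $T$ be standard exponential, uncensored and independent of $X$, which is uniform on $\{0,1\}^m$. Put $f_K=1$ and
$$f_j(x)=f_{m+j}(x)=\{j+m(1-x_j)\}h,\qquad 1\le j\le m.$$
Together with the true quantiles $q_k=kh$, these functions form a class of dimension $O(\log K)$. We have
$$\Lambda_f(t\mid x)-\Lambda_q(t\mid x)=h\sum_{j=1}^m(2x_j-1)\,\mathbb I\{jh\le t<(m+j)h\}.$$
A box involves at most $4L+5$ coordinates of $X$, and the remaining terms of this sum average to zero. Hence $|\mathsf E-\mathsf O|\lesssim Lh\mathsf R$ for every box. Nevertheless the mean squared error at $t=mh$ is $mh^2\asymp h$ rather than $h^2$, and sorting the curves does not change $\Lambda_f$. The non-crossing constraint is what converts calibration on boxes into accuracy.

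**Remark 4.6 (Scope of the bounds).** The estimator is an ideal optimizer, and we give no efficient algorithm for it. Theorem 4.2 measures the value of assuming a model at $K$ levels when the distribution between those levels is unrestricted. The second term in (4) and Theorem 4.3 rely on conditional densities that are not bounded both above and below. The powers of the logarithms have not been optimized.

## 5. Discussion

We return to the questions of Section 2.2. For **(Q1)**, a non-crossing model of any form can be fitted without a censoring model, with an error governed by the complexity of a single curve. For **(Q2)**, additional levels improve the minimax risk polynomially until $K$ is of order $\sqrt{N/d}$. For **(Q3)**, the joint check loss need not deliver this improvement.

These results support the case made by Huang et al. for joint non-crossing models, and they suggest using a grid that grows with the sample and a different training objective. Two problems remain open. One is to enforce (1) efficiently, for instance by training against an adversary that searches for violated boxes. The other is to find how the term $K^{-2}$ changes when the hazard is smooth in time.

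## Appendix A. Technical Results

**Lemma A.1 (Compensator identity).** *Under (A1), every box satisfies*
$$\mathsf O=\mathbb E\big[\mathbb I\{X\in A,\ g(X)<U\}\,\{\Lambda(U\mid X)-\Lambda(g(X)\mid X)\}\big].$$
*The same expression with $\Lambda_f$ in place of $\Lambda$ equals $\mathsf E$.*

*Proof.* Condition on $X$. For $a<b$,
$$\mathbb P(a<T\le b,\ T\le C)=\int_{(a,b]}G(t^-)\,dF(t)=\int_{(a,b]}\mathbb P(Y\ge t)\,d\Lambda(t).$$
Take $a=g(X)$ and $b=(g'\wedge g''\wedge f_K)(X)$, and apply Fubini's theorem. The second claim follows from the definition of $\Lambda_f$. ∎

The next lemma follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). We write $\mathbb P_N$ for the empirical measure.

**Lemma A.2.** *If a class of sets picks out at most $s$ subsets of any $2N$ points, then with probability at least $1-1/N$ every set $B$ in the class satisfies*
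$$\big|\sqrt{\mathbb P_N(B)}-\sqrt{\mathbb P(B)}\big|\le2\sqrt{\log(8Ns)/N}.$$

The following lemma is the core of the paper. The index $\sigma$ represents the end of follow-up, and nothing is assumed about its distribution.

**Lemma A.3 (Maximal inequality under hidden stopping).** *Let $n=2^J$ with $J\ge1$. Let $D_0=0,D_1,\dots,D_n$ and $Z$ be bounded random variables, and let $\sigma$ be a random element of $\{0,\dots,n-1\}$. Put $Z_i=D_i$ for $i\le\sigma$ and $Z_i=Z$ for $i>\sigma$. Call an event simple if it is given by a Boolean formula with at most $2J+1$ leaves of the form $\{D_i\ge v\}$. Suppose that, for some $\gamma,\kappa>0$,*
$$D_{\sigma+1}-\gamma\le Z\le D_\sigma+\gamma,\tag{6}$$
*and that for all simple events $A$ and all $i<j$,*
$$\big|\mathbb E[\mathbb I_A(Z_j-Z_i)]\big|\le\frac\gamma4\,\mathbb P(A,\ \sigma\ge i)+\kappa\,\frac{j-i}{n}.\tag{7}$$
*Let $\Psi(v)=\mathbb E(Z-v)_+$, and let $\lambda=m\gamma$ for an integer $m\ge4(J+1)$. Then, with universal constants,*
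$$\lambda\,\mathbb P\Big(\max_{i\le\sigma}D_i\ge4\lambda\Big)\lesssim J\{\Psi(\lambda)+m\kappa\},\tag{8}$$
$$\Psi(4\lambda)\lesssim\frac{J^2}{m}\{\Psi(\lambda)+m\kappa\}.\tag{9}$$

We first bound the downward moves of the path by its terminal value. We then bound the terminal value by a small multiple of the downward moves. The argument borrows the dyadic decomposition of Rademacher and Menshov and the strategy behind Doob's upcrossing inequality.

*Proof.* A *dyadic interval* is an interval $[r2^e,(r+1)2^e]\subset[0,n]$ with integers $r,e\ge0$. Let $\bar D_i=(D_i\vee\lambda)\wedge4\lambda$, and define
$$\Delta_{ij}=(\bar D_i-\bar D_j)\,\mathbb I\{\bar D_i-\bar D_j\ge\gamma,\ \sigma\ge i\},\qquad S=\sum_{[i,j]\text{ dyadic}}\Delta_{ij}.$$

*Step 1: downward moves.* Fix $i<j$, and put $I_i=\lfloor2(\bar D_i-\lambda)/\gamma\rfloor$. The events $\{I_i=r,\ I_j\le r-2\}$, for $2\le r\le6m$, are disjoint and simple. Their union $A$ contains $\{\bar D_i-\bar D_j\ge\gamma\}$, and on $A$ we have
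$$\bar D_i-\bar D_j\ge\gamma/2,\qquad D_i\ge\bar D_i,\qquad D_j\le\bar D_j.$$
Also $Z\le\bar D_j+(Z-\lambda)_+$. Therefore, on $A\cap\{\sigma\ge i\}$,
$$\bar D_i-\bar D_j\le Z_i-Z_j+(Z-\lambda)_+\mathbb I\{i\le\sigma<j\}.$$
When $\sigma<i$ we have $Z_i=Z_j$. Take expectations and apply (7) to each of the events forming $A$. The term $\frac\gamma4\mathbb P(A,\sigma\ge i)$ is at most half of the left side, so
$$\mathbb E\Delta_{ij}\le12m\kappa\frac{j-i}{n}+2\,\mathbb E\big[(Z-\lambda)_+\mathbb I\{i\le\sigma<j\}\big].$$
Summing over the $J+1$ dyadic partitions of $[0,n]$ gives
$$\mathbb ES\le2(J+1)\{\Psi(\lambda)+6m\kappa\}.\tag{10}$$

*Step 2: proof of (8).* Suppose that $D_i\ge4\lambda$ for some $i\le\sigma$ and that $Z\le2\lambda$. By (6), $\bar D_i-\bar D_{\sigma+1}\ge2\lambda-\gamma$. The interval $[i,\sigma+1]$ splits into at most $2J$ dyadic intervals, each starting at or before $\sigma$. Hence $2\lambda-\gamma\le S+2J\gamma$, which implies $S\ge\lambda$. The left side of (8) is therefore at most
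$$\lambda\mathbb P(Z>2\lambda)+\lambda\mathbb P(S\ge\lambda)\le\Psi(\lambda)+\mathbb ES,$$
and (10) proves (8).

*Step 3: an indicator with few switches.* For $1\le i\le n$, let $2^{e(i)}$ be the largest power of two dividing $i$. Put
$$i^-=i-2^{e(i)},\qquad s_i=\{J+1-e(i)\}\gamma,\qquad s_0=0,\qquad\bar s=(J+1)\gamma\le\lambda/4.$$
For $v\in[2\lambda,3\lambda]$, define $w_0=0$ and
$$w_i=\begin{cases}1,&D_i\ge v+s_i,\\0,&D_i<v-s_i,\\w_{i^-},&\text{otherwise.}\end{cases}$$
Then
$$w_i=1\ \Rightarrow\ D_i\ge v-s_i,\qquad\quad w_i=0\ \Rightarrow\ D_i<v+s_i.\tag{11}$$
Let $V(v)$ count the indices $1\le l\le\sigma+1$ with $w_l\ne w_{l-1}$. Let $V_\downarrow(v)$ count those with $w_{l-1}=1$ and $w_l=0$. Then $V=2V_\downarrow+w_{\sigma+1}$.

Consider a downward switch at $l$. Put $i_t=l-2^t$ for $0\le t\le e(l)$. Thus $i_0=l-1$, $i_{e(l)}=l^-$, and $i_t^-=i_{t+1}$ for $t<e(l)$. There are two cases.

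- If $w_{l^-}=1$, then $D_l<v-s_l$. By (11), $D_{l^-}\ge v-s_{l^-}\ge v-s_l+\gamma$.
- If $w_{l^-}=0$, then $w_{i_t}=1$ and $w_{i_{t+1}}=0$ for some $t<e(l)$. Hence $D_{i_t}\ge v+s_{i_t}$. By (11), $D_l<v+s_l\le v+s_{i_t}-\gamma$.

In both cases there are a dyadic interval $[i,l]$ and a band $[y,y+\gamma]\subset[\lambda,4\lambda]$ with $D_i\ge y+\gamma$ and $D_l<y$. Given $l-i$, the offset $y-v$ has at most two possible values. So the set of $v$ for which a given interval $[i,l]$ arises has Lebesgue measure at most $2\Delta_{il}$. Distinct switches give distinct intervals, and therefore $\int_{2\lambda}^{3\lambda}V_\downarrow(v)\,dv\le2S$.

If $w_{\sigma+1}=1$, then (6) and (11) give $Z\ge v-2\bar s\ge3\lambda/2$. This event has probability at most $2\Psi(\lambda)/\lambda$. Consequently
$$\int_{2\lambda}^{3\lambda}\mathbb EV(v)\,dv\le4\,\mathbb ES+2\Psi(\lambda).\tag{12}$$

*Step 4: a pathwise lower bound.* Let $\Gamma=\sum_{l=1}^nw_l(Z_l-Z_{l-1})$. Summation by parts gives
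$$\Gamma=w_{\sigma+1}(Z-v)-\sum_{l=1}^{\sigma+1}(w_l-w_{l-1})(D_{l-1}-v).$$
By (11), each switch contributes at least $-\bar s$. We claim that
$$\Gamma\ge(Z-4\lambda)_+-3\bar sV(v).\tag{13}$$
If $w_{\sigma+1}=1$, then $V\ge1$ and $Z-v\ge(Z-4\lambda)_+-2\bar s$, which gives (13). If $w_{\sigma+1}=0$ and $Z\le4\lambda$, the claim is immediate. If $w_{\sigma+1}=0$ and $Z>4\lambda$, then (6) gives $D_\sigma\ge v+\bar s$, so $w_\sigma=1$. The switch at $\sigma+1$ then contributes $D_\sigma-v\ge Z-4\lambda$, and (13) follows.

*Step 5: proof of (9).* Put $c_i=w_i-w_{i^-}$. The chain $l,l^-,(l^-)^-,\dots$ has at most $J$ nonzero members, so the events $\{c_i=1\}$ and $\{c_i=-1\}$ are simple. An index $i\ge1$ belongs to the chain of $l$ exactly when $i\le l<i+2^{e(i)}$. Hence
$$\Gamma=\sum_{i=1}^nc_i(Z_{j(i)}-Z_{i-1}),\qquad j(i)=(i-1+2^{e(i)})\wedge n.$$

For each value of $e(i)$, the intervals $(i^-,i]$ are disjoint, and each one with $c_i\ne0$ contains a switch. It follows that $\sum_i2^{e(i)}\le(J+1)n$, and that at most $(J+1)V(v)$ indices $i\le\sigma+1$ have $c_i\ne0$. By (7),
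$$\mathbb E\Gamma\le\bar s\,\mathbb EV(v)+2(J+1)\kappa.$$
Together with (13), this gives $\Psi(4\lambda)\le4\bar s\,\mathbb EV(v)+2(J+1)\kappa$. Average over $v\in[2\lambda,3\lambda]$ and use (12), (10) and $\bar s/\lambda=(J+1)/m$ to obtain (9). ∎

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.4

We may assume $h\ge1/N$. Constants may depend on $\bar\tau$. By (2) and monotonicity,
$$|\Lambda_q-\Lambda|\le2h\ \text{ on }[0,q_K],\qquad|\Lambda_q-\Lambda\wedge H|\le2h\ \text{ everywhere}.\tag{14}$$

*Step 1: concentration.* Every event in the definitions of $\mathsf R,\mathsf O,\mathsf E$ is a Boolean formula with $O(L)$ leaves. Each leaf is $\{\delta=1\}$ or belongs to one of the three VC classes of Section 2.1. There are $e^{O(L)}$ shapes of such formulas. By Sauer's lemma these events pick out at most $e^{O(dL^2)}$ subsets of $2N$ points. Choose $c_0$ so that the bound of Lemma A.2 is at most $\varepsilon$, and work on the event of that lemma.

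By Minkowski's inequality, for $0\le a\le5$, each of $\sqrt{\mathsf O+a\mathsf R}$ and $\sqrt{\mathsf E+a\mathsf R}$ is within $c_H\varepsilon/2$ of its empirical version. This holds for all forecasts and boxes. There is no dependence on $K$, because the weights in $\mathsf E$ sum to $H$.

For the forecast $q$, Lemma A.1 and (14) give $|\mathsf O-\mathsf E|\le4h\mathsf R$. Hence $a_N(q)\le4h$ and $a_N(\widehat f)\le5h$. The population quantities of $\widehat f$ therefore satisfy (1) with $a=5h$ and with $2c_H\varepsilon$ in place of $c_H\varepsilon$. From now on the sample is fixed.

*Step 2: comparison of $\widehat f$ with $q$.* Consider a box for $\widehat f$ with $g''=q_K$. Let $\mathsf E'$ be the expression in Lemma A.1 with $\Lambda_q$ in place of $\Lambda$. Since $U\le q_K$, we have $|\mathsf O-\mathsf E'|\le4h\mathsf R$. Step 1 then gives
$$\sqrt{\mathsf E\vee\mathsf E'}\le\sqrt{\mathsf E\wedge\mathsf E'+9h\mathsf R}+2c_H\varepsilon.$$
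Squaring yields
$$|\mathsf E-\mathsf E'|\lesssim\varepsilon\sqrt{\mathsf E\wedge\mathsf E'}+\varepsilon^2+h\mathsf R.\tag{15}$$

Let $(f,f')$ be either ordering of the pair $(\widehat f,q)$. Put
$$D(t)=\Lambda_f(t\mid X)-\Lambda_{f'}(t\mid X),\qquad\widetilde Y=Y\wedge\widehat f_K(X)\wedge q_K(X).$$
We suppress the argument $X$ of the curves. Apply (15) with $g=f_k$ and $g'=f_l$, where $k<l$. The function $\Lambda_f$ increases by exactly $u_l-u_k$ between these curves, so
$$\big|\mathbb E[\mathbb I_A\{D(\widetilde Y\wedge f_l)-D(\widetilde Y\wedge f_k)\}]\big|\lesssim\varepsilon\sqrt{(u_l-u_k)\mathsf R}+\varepsilon^2+h\mathsf R,\tag{16}$$
where $\mathsf R=\mathbb P(X\in A,\ \widetilde Y>f_k)$.

*Step 3: verification of Lemma A.3.* Let $c_1\ge4$ be a large constant and let $c_1h\le\gamma\le H$. Choose $n=2^J$ with $\gamma/4<H/n\le\gamma/2$. Then
$$1\le J\le L\wedge\ell,\qquad\text{where }\ \ell=\lceil\log_2(2+H/h)\rceil.$$
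Let $k(i)$ be the largest $k$ with $u_k\le iH/n$, and put $g_i=f_{k(i)}$. Since $h<H/n$, the indices $k(i)$ increase strictly from $0$ to $K$, and
$$u_{k(j)}-u_{k(i)}\le2(j-i)H/n\le(j-i)\gamma.$$

Set $D_i=D(g_i)$, $Z=D(\widetilde Y)$ and $\sigma=\max\{i:g_i<\widetilde Y\}$. Then $Z_i=D(\widetilde Y\wedge g_i)$. Within $[g_i,g_{i+1}]$ the function $D$ can rise by at most $\gamma$. This proves (6), and it also gives
$$M:=\sup_{t\le\widetilde Y}D(t)\le\max_{i\le\sigma}D_i+\gamma.\tag{17}$$

Because both forecasts are non-crossing, $D_i=u_{k(i)}-\Lambda_{f'}(g_i\mid X)$, and each event $\{D_i\ge v\}$ is trivial or is the complement of a single comparison $\{f'_l\le g_i\}$. Every simple event is therefore an admissible covariate set for a box. If $c_1$ is large enough, (16), the arithmetic–geometric mean inequality and $n\gamma<4H$ give (7) with $\kappa\lesssim\varepsilon^2/\gamma$.

*Step 4: iteration.* We use a good-$\lambda$ argument in the manner of Burkholder (1973). Take an integer $m\asymp\ell^2$ so large that $m\ge4(\ell+1)$ and the coefficient of $\Psi(\lambda)$ in (9) is at most $1/8$. Put $\lambda_s=4^sc_1mh$ and $b_s=\lambda_s\Psi(\lambda_s)$. Note that $Z$, and hence $\Psi$, does not depend on $\gamma$.

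We have $0\le M\le H$. If $\lambda_0>H$, then (18) below is immediate. Otherwise (9) gives, for the $O(\ell)$ indices with $\lambda_s\le H$,
$$b_{s+1}\le b_s/2+O(m^2\varepsilon^2).$$
Since $\Psi(\lambda_0)\le3\lambda_0+\Psi(4\lambda_0)$, it also gives $b_0\lesssim\lambda_0^2+m^2\varepsilon^2$. Summing over these indices, we get $\sum_sb_s\lesssim\lambda_0^2+\ell m^2\varepsilon^2$.

By (8) and (17), $\lambda_s^2\,\mathbb P(M\ge5\lambda_s)\lesssim\ell(b_s+m^2\varepsilon^2)$. Therefore
$$\mathbb EM^2\lesssim\lambda_0^2+\sum_s\lambda_s^2\,\mathbb P(M\ge5\lambda_s)\lesssim\ell^5h^2+\ell^6\varepsilon^2.\tag{18}$$

Applying (18) to both orderings of $(\widehat f,q)$ bounds the second moment of $\sup_{t\le\widetilde Y}|\Lambda_{\widehat f}-\Lambda_q|$. If $\widetilde Y<Y$, one of these two hazards equals $H$ from time $\widetilde Y$ onward, so their distance cannot increase afterwards. Now (14) and $\ell\lesssim L\lesssim\log N$ prove (3). ∎

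*Proof of Corollary 4.4.* Put $\eta=N^{-\beta/(2\beta+p)}$, and let $B$ bound the density of $\log T$. Take a finite set that approximates the Hölder ball uniformly within $\eta$ and has log-cardinality $O(\eta^{-p/\beta}\log N)$. Let $\mathcal F$ consist of the exponentials of its members.

Huang et al. (2026) show that each of their two sieves reaches uniform accuracy $\eta/2$ with $O(\eta^{-p/\beta})$ parameters. The range of these parameters, and the Lipschitz constant of the map from parameters to functions, are polynomial in $1/\eta$. Rounding the parameters therefore produces such a finite set.

Retain every $r$th level up to $0.9$, where $r=\lceil3B\eta(K+1)\rceil$. Approximating a retained quantile changes its coverage by at most $B\eta$, so the approximants are non-crossing. Condition (2) holds with $h\asymp\eta+1/K$, and $d/N\lesssim\eta^2\log N$. Theorem 4.1 gives the result. ∎

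## Appendix C. Proof of Theorem 4.2

Put $\Delta=1/(K+1)$ and $k_0=(K+1)/2$, so that $\tau_{k_0}=1/2$.

### C.1. Upper Bound with Unknown Censoring

The claim is trivial for $K<9$. Otherwise apply Theorem 4.1 to the levels not exceeding $0.9$, with $h=10\Delta$. The largest retained level $\tau^*$ is at least $0.8$.

By (A1)–(A2), the event $\{Y\ge Q(0.9\mid X)\}$ has conditional probability at least $1/20$ given $X$. On this event the supremum in (3) equals the supremum over all $t$, which depends only on $X$. So (3) holds for the unrestricted supremum at the cost of a factor of $20$.

For $\tau_k\le3/4$ we have $\Lambda_{\widehat f}(\widehat f_k(x)\mid x)=u_k$, and
$$|F(\widehat f_k(x)\mid x)-\tau_k|\le20\,|F(\widehat f_k(x)\mid x)\wedge\tau^*-\tau_k|\le20\,|\Lambda(\widehat f_k(x)\mid x)\wedge H-u_k|.$$
This bounds the simultaneous risk. The exceptional event contributes at most $1/N$.

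### C.2. Upper Bound with Known Censoring

Put $\omega=\delta/\{G(Y^-\mid X)\vee\tfrac12\}\in[0,2]$ and $\widetilde F(t\mid x)=\mathbb E[\omega\,\mathbb I\{Y\le t\}\mid X=x]$. By (A2), $\widetilde F=F$ up to $Q(0.9\mid x)$, and $0.9\le\widetilde F\le F$ afterwards. Thus $\widetilde F-\frac12$ has the same sign as $F-\frac12$ and at least $0.8$ times its magnitude.

For a comparison $A$ and $f\in\mathcal F$, define
$$\mathsf M(A,f)=\int_0^2\mathbb P\{X\in A,\ Y\le f(X),\ \omega>s\}\,ds=\mathbb E[\mathbb I_A\widetilde F(f(X)\mid X)].$$
Lemma A.2 applies to these events and to the comparisons, with a bound $\varepsilon_1\asymp\sqrt{d\log N/N}$. We may assume $\varepsilon_1\le1$. Choose $\widehat q\in\mathcal F$, if possible, so that
$$\big|\sqrt{\mathsf M_N(A,\widehat q)}-\sqrt{\mathbb P_N(A)/2}\big|\le3\varepsilon_1\quad\text{for every comparison }A.$$
On the event of Lemma A.2, Minkowski's inequality shows that $q_{k_0}$ qualifies, and that any qualifying $\widehat q$ satisfies
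$$|\mathsf M(A,\widehat q)-\mathbb P(A)/2|\lesssim\varepsilon_1\sqrt{\mathbb P(A)}+\varepsilon_1^2.$$

Let $e=F(\widehat q(X)\mid X)-\frac12$. For $0\le j<k_0$, we have $e\ge j\Delta$ on $\{q_{k_0+j}\le\widehat q\}$ and $e\le-j\Delta$ on $\{\widehat q\le q_{k_0-j}\}$. Taking $j=0$ gives $\mathbb E|e|\lesssim\varepsilon_1$. For $j\ge1$, the last display shows that both sets have probability $O\{\varepsilon_1^2/(j\Delta)^2\}$.

The union of the two sets contains $\{|e|>j\Delta\}$. Hence $\mathbb P(|e|>v)\lesssim\varepsilon_1^2/v^2$ for $v\ge\Delta$, and
$$R(\widehat q)\le\Delta\,\mathbb E|e|+\int_\Delta^{1/2}2v\,\mathbb P(|e|>v)\,dv\lesssim\Delta\varepsilon_1+\varepsilon_1^2\log N.$$
Adding $1/N$ for the exceptional event proves the upper bound in (4).

### C.3. Lower Bounds

Let $b=d-1$ and $\eta=\sqrt{b/N}$. Let $X$ be uniform on $\{1,\dots,b\}\times[0,1]$. Let $\mathcal F$ be the class of positive functions of the first coordinate, which we call the *stratum*. Its dimension is at most $d$.

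We use the hidden labels of Robins and Ritov (1997). Split each stratum into $M$ equal intervals, and give each interval an independent random label $\zeta$ on which the law of $(T,C)$ may depend. As $M\to\infty$, the $N$ training subjects and the new subject lie in distinct intervals with probability tending to one. The loss is bounded, so in the limit we may treat their labels as independent and unobserved.

We also use Assouad's argument (Tsybakov, 2009, Section 2.7). Give each stratum an independent fair bit $\theta$. Suppose that changing one bit changes the law of the sample by at most $1/2$ in Kullback–Leibler divergence. Suppose also that, at every predicted time, the losses under $\theta=0$ and $\theta=1$, averaged over the label, sum to at least $\alpha$. Then Pinsker's inequality shows that the Bayes risk is at least $\alpha/4$.

*The term $d/N$.* Take $C=\infty$ and
$$F_\theta(t)=t+\tfrac12\theta\eta\min(t,1-t),\qquad0\le t\le1.$$
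All quantiles lie in $\mathcal F$, and the densities lie in $[1/2,3/2]$. The divergence is at most $(N/b)\eta^2/4=1/4$. On $[1/4,3/4]$ the two distribution functions differ by at least $\eta/8$, and elsewhere $|F_0-\frac12|\ge\frac14$. The risk is therefore at least a constant multiple of $\eta^2$.

*The term $K^{-1}\sqrt{d/N}$.* We may assume $\eta\le2\Delta$, since otherwise the previous term dominates. Take $C=\infty$, and let $\zeta$ be Bernoulli with mean $\pi=\eta/(2\Delta)$. Put $a_k=\zeta\Delta\min(k\Delta,1-k\Delta)$ for $0\le k\le K+1$. Let $F$ interpolate linearly between the values
$$F(k)=k\Delta-\theta a_k,\qquad F(k+\tfrac12)=k\Delta+(1-\theta)a_k\quad(0\le k\le K),\qquad F(K+1)=1.$$
For either label, $q_k=k+\theta/2$ satisfies $F(q_k)=\tau_k$. So the law belongs to $\mathcal P_K(\mathcal F)$.

The mass of $(k,k+\frac12]$ does not depend on $\theta$. The mass of $(k+\frac12,k+1]$ is at least $\Delta/2$, and after averaging over $\zeta$ it changes with $\theta$ by at most $\pi\Delta^2$. The chi-squared divergence within a stratum is thus at most $2\pi^2\Delta^2=\eta^2/2$. The divergence of the sample is at most $1/2$.

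Now consider a new subject with $\zeta=1$. A prediction $t\ge k_0+\frac14$ has coverage error at least $\Delta/4$ if $\theta=0$. Any other prediction has coverage error at least $\Delta/4$ if $\theta=1$. The risk is therefore at least $\pi\Delta^2/64=\eta\Delta/128$.

*The term $K^{-2}$.* We use the non-identifiability of dependent censoring (Tsiatis, 1975). Under the first hypothesis, let $\zeta$ be a fair sign, and give $T$ the density
$$1+\zeta/2\ \text{ on }(0,\Delta/2],\qquad1-\zeta/2\ \text{ on }(\Delta/2,\Delta],\qquad1\ \text{ on }(\Delta,1].$$
If $\zeta=1$, let $C$ equal $\Delta/2$ or $\infty$ with equal probabilities. If $\zeta=-1$, let $C=\infty$. The modelled quantiles are the constants $k\Delta$. After averaging over $\zeta$, the observed events have subdensity $1$, $7/8$ and $3/4$ on the three intervals, and all remaining mass is censored at $\Delta/2$.

Under the second hypothesis, $T$, $C$ and $X$ are independent. Let $C=\infty$ with probability
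$$g=\frac{3/4-5\Delta/16}{1-\Delta/2}\in[3/4,1],$$
and let $C=\Delta/2$ otherwise. Give $T$ the density $1$, $7/(8g)$ and $3/(4g)$ on the same three intervals. This density integrates to one, and the observed data have the same law as before. Both hypotheses belong to $\mathcal P_K(\mathcal F)$ and have densities in $[1/2,3/2]$.

Since $3/(4g)\le1-\Delta/12$, the second hypothesis has $F(\frac12)\ge\frac12+\Delta/24$. The first has $F(\frac12\mid x)=\frac12$. A prediction within $\Delta/72$ of $\frac12$ therefore has coverage error at least $\Delta/48$ under the second hypothesis. Any other prediction has coverage error at least $\Delta/144$ under the first. The risk is at least a constant multiple of $\Delta^2$ for every $N$. ∎

## Appendix D. Proof of Theorem 4.3

Let $X=(a,z)$ and $\log T=a\xi$, where $a$, $z$ and $\xi$ are independent. Here $z$ is a fair sign and $\xi$ is uniform on $(0,1)$. A subject is *rare*, with $a=a_0\in(0,1)$, with probability $\pi=1/(8\sqrt N)$. Otherwise the subject is *ordinary*, with $a=1$. The log-time quantiles are $\tau a$, and we write the fit at level $k$ as $b_ka+s_kz$. The constant $a_0$ is chosen at the end.

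*Step 1: an event of constant probability.* Let $n$ be the number of ordinary subjects. Order them by $\xi$, and put
$$W(v)=n^{-1/2}\sum_{i=1}^nz_{(i)}\{\mathbb I(i\le nv)-v\}.$$
By Donsker's theorem, $W$ converges to a Brownian bridge. For large $N$, the event
$$\Omega=\big\{N-n\le\sqrt n/4,\quad W>1\text{ on }[\tfrac18,\tfrac78],\quad W>-1\text{ on }[0,1]\big\}$$
therefore has probability bounded below by a positive universal constant. Call a level *central* if it lies in $[\frac18,\frac78]$. At least three quarters of the levels are central, including the median.

*Step 2: the limit $a_0\downarrow0$.* Hold the types of the subjects and their values of $(z,\xi)$ fixed. The check loss at level $k$ converges locally uniformly to
$$L_k(b,s)=\sum_{\rm ordinary}\rho_{\tau_k}(\xi_i-b-sz_i)+\sum_{\rm rare}\rho_{\tau_k}(-sz_i).$$
The order statistic $b_k^0=\xi_{(\lceil n\tau_k\rceil)}$ minimizes $L_k(\cdot,0)$ and is nondecreasing in $k$. For $s<0$ close to zero,
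$$L_k(b_k^0,s)-L_k(b_k^0,0)\le-|s|\,\{\sqrt n\,W(\tau_k)-(N-n)-1\}.$$

On $\Omega$, the expression in braces is positive at every central level. Its average over all levels is at least $\sqrt n/4-1>0$. By convexity, every minimizer of $L_k$ at a central level has $s<0$. The same holds for every minimizer of $\sum_kL_k(b_k,s)$ over ordered $b_k$ and a common slope $s$.

*Step 3: small positive $a_0$.* On $\Omega$ both signs of $z$ occur among the ordinary subjects, so the objectives are coercive uniformly in $a_0$. The ordering constraint is
$$|s_{k+1}-s_k|\le a_0(b_{k+1}-b_k).$$
It admits all ordered $b_k$ with a common slope, and every limit of feasible points as $a_0\downarrow0$ has this form. Limit points of the separate or joint minimizers therefore solve the corresponding problem in Step 2.

Consequently, on $\Omega$ and for all sufficiently small $a_0$, every minimizer has $b_ka_0+s_k<0$ at all central levels. Choose a deterministic $a_0$ for which this holds with probability at least $\mathbb P(\Omega)/2$. A new rare subject with $z=1$ then receives a negative log-time median, both before and after sorting. That median has conditional coverage zero, so the expected calibration risk is at least $\pi\,\mathbb P(\Omega)/16\ge c/\sqrt N$. ∎
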